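# Routing unit containers on scheduled services with fixed seaports, fixed travel times and free stocking: an approximation scheme and a complexity classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the intermodal routing problem of Ayar and Yaman when stocking is free and every commodity is one container with given loading and discharge seaports. For any fixed number of seaports and of distinct travel times, we give an efficient polynomial time approximation scheme for maximizing the weight of the containers shipped by sea. The scheme also approximates the total cost within $1+\varepsilon$ when trucking costs at most a constant times shipping. The network, departure times, capacities and time windows are arbitrary, and no constraint is violated. We also classify all port networks with one travel time per lane. Minimizing the number of trucks is polynomial if no transshipment is possible and strongly NP-hard otherwise. Whether all containers can go by sea is decided by the time-space linear program if paths are unique and each lane connects with at most one other lane. On every other network, this question is strongly NP-complete.

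**Keywords** Intermodal routing · Scheduled services · Approximation scheme · Computational complexity · Extended formulations

## 1 Introduction

An intermodal operator reserves space on ships that follow a timetable and uses trucks for cargo that these ships cannot deliver on time. Ayar and Yaman [3] model this task as the *intermodal multicommodity routing problem with scheduled services (IMR-S)* and look for formulations that are both small and strong. They show that IMR-S is NP-hard by encoding a knapsack problem in the demand volumes on a single service.

That reduction does not tell us whether the timetable itself causes difficulty. There is reason to hope that it does not. Cargo travels in standard containers, and the set of seaports stays the same as the horizon and the demand grow. The larger test network in [3] has 66 seaports, against 1200 services and up to 1000 commodities.

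In this paper, we fix the seaports and let the timetable and the demand be arbitrary. We assume unit volumes, free stocking, and one loading and one discharge seaport per container. We call this problem *IMR-C*.

Our main result, Theorem 2, is an approximation scheme for every network with $n$ seaports and $\mu$ distinct travel times. If ships on the same lane take the same time, then $\mu<n^2$. The running time is $f(n,\mu,\varepsilon)$ times a polynomial of degree $O(n)$. The error is at most $\varepsilon$ times the truck cost of the containers that an optimal solution ships by sea. The key step shows that a timetable with few travel times splits into almost independent pieces of bounded size, even when the network has cycles and the departures are irregular.

Theorem 1 shows where approximation is necessary. For every port network with one travel time per lane, it determines the complexity of minimizing cost and of avoiding trucks altogether. The first problem becomes strongly NP-hard on a line with three seaports. The second is polynomial on that line and strongly NP-complete on a line with four. On three seaports, the convex hull of the solutions already has no linear formulation of polynomial size.

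We next review related work. Chang [7] and Moccia et al. [15] treat richer intermodal models by Lagrangian relaxation and column generation. Kunz et al. [14] prove that a vertex disjoint temporal path problem is W[1]-hard in the number of vertices. Such a result does not give hardness on any single network. Tsanikidis and Ghaderi [18] route packets with deadlines online within $1-\varepsilon$ of the optimum, for stochastic arrivals and capacities that grow as $\varepsilon$ decreases. Boyar et al. [6] study online forwarding on a line when packets travel one or two links.

The closest work concerns offline packet scheduling on a line, where the timetable offers the same capacity at every time step. Adler et al. [1] show that maximizing the number of timely packets is NP-hard when the length of the line is part of the input. Räcke and Rosén [16] give an $O(\log^* n)$ approximation. Even et al. [11] obtain a constant ratio when deadlines may be exceeded by $O(\log n)$. The last two papers also allow finite buffers. These results address long lines, whereas ours address fixed networks of any shape with unlimited storage. To our knowledge, neither NP-hardness nor an approximation scheme was known for a line with three nodes.

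We use several known devices. The choice of a scale with few exceptions, followed by a configuration linear program, is modeled on Chuzhoy et al. [8]. We also use linear grouping [12], ball growing [2] and the Shapley–Folkman argument. Nested time windows were used to carry information in a reduction by Elffers and de Weerdt [10].

Section 2 defines the problem and treats the polynomial cases. Section 3 completes the classification. Section 4 simplifies the costs and removes unneeded services, and Sect. 5 decomposes the timetable. Section 6 gives the extended formulation and the approximation scheme. Section 7 lists open questions.

## 2 Problem definition and polynomial cases

The *port network* $\mathcal H$ is a directed graph on $n$ seaports without loops or parallel arcs. Its arcs are called *lanes*. A service $a$ runs on a lane. It has an integer departure time $l_a$, a positive integer travel time $\tau_a$, an integer capacity $u_a$, and a cost $c_a\ge0$ per container.

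A container $k\in K$ has distinct seaports $o_k$ and $d_k$, an integer release time $r_k$, an integer duedate $q_k$, and a truck cost $c_k\geq 0$. Services and containers are listed individually.

A *route* for $k$ is a sequence of services along a simple path from $o_k$ to $d_k$. The first departs no earlier than $r_k$, each later one departs no earlier than its predecessor arrives, and the last arrives by $q_k$. A *routing* gives each container a route or a truck and respects the capacities. IMR-C asks for a routing of minimum cost, which we denote by OPT. A routing without trucks is *all-sea*.

In a *fractional routing*, a container may be divided among its routes and the truck. We write $x_a^k$ for the amount of $k$ on service $a$ and $y^k$ for the amount trucked. Fractional routings form the linear programming relaxation of the time-space model *M2* of [3], except that we omit walks that revisit a seaport. Such walks are useless when stocking is free.

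For example, let unit services leave on lane $(1,2)$ at times 1 and 2, and on lane $(2,3)$ at times 3 and 4, all with travel time 1. Consider three containers from seaport 1 to seaport 3 with $(r_k,q_k)=(1,4)$, $(2,5)$ and $(2,4)$. The first two can both go by sea. The third has a single route, which blocks both of the others.

Lane $f$ *follows* lane $e$ if $(e,f)$ is a path on three distinct seaports. Two lanes are *linked* if one follows the other. A container whose path consists of both lanes is a *through* container, and one whose path is a single lane is *local*. The network is *thin* if every lane is linked with at most one other lane and no two simple paths have the same first and last seaport. A timetable has *no overtaking* if the services on each lane can be ordered so that both departures and arrivals are nondecreasing.

**Proposition 1**

*(i) If no two lanes are linked, some optimal fractional routing is integer.*

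*(ii) If $\mathcal H$ is thin and there is no overtaking, an all-sea routing exists whenever a fractional one does.*

*In both cases, the routing can be found in polynomial time.*

*Proof* In (i), every route is a single service, so we have a transportation problem.

In (ii), the instance decomposes into single lanes, which are covered by (i), and pairs in which $f$ follows $e$. Merge the ordered services of such a pair by their times at the middle seaport, with $e$ first in ties. Call the places in this list periods $1,\dots,T$. We may assume that every container has a route. Its time restrictions are then expressed by a window of periods.

Let $U^e_t$ and $U^f_t$ be the cumulative capacities up to period $t$. Let $N_e(a,b)$, $N_f(a,b)$ and $N_{ef}(a,b)$ count the containers of the three kinds whose windows lie in $(a,b]$. In a fractional all-sea routing, the cumulative through load $X_t$ on $e$ satisfies, for $0\le a\le s\le b\le T$,

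$$0\le X_b-X_a\le U^e_b-U^e_a-N_e(a,b),\tag{1}$$

$$X_s-X_a\ge N_{ef}(a,b)+N_f(s,b)-(U^f_b-U^f_s).\tag{2}$$

Inequality (2) holds because a through container with window in $(a,b]$ uses $e$ in $(a,s]$ or uses $f$ in $(s,b]$. These are difference constraints with integer data. A shortest path computation therefore finds an integer solution $X$ if there is any solution.

Reserve $X_t-X_{t-1}$ places on $e$ in period $t$ for through containers. By (1) and Hall's theorem, the containers local to $e$ fit in the remaining places. Fill the reserved places chronologically with waiting through containers, earliest duedate first.

Fix $s\le b$. Let $a\le s$ be the last period whose reserved places are not all filled by containers due by $b$, with $a=0$ if there is none. Every through container released by $a$ and due by $b$ is loaded by $a$. Thus all reserved places in $(a,s]$ go to containers counted by $N_{ef}(a,b)$. By (2), the number of through containers due by $b$ and not loaded by $s$ is

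$$N_{ef}(a,b)-(X_s-X_a)\le U^f_b-U^f_s-N_f(s,b).$$

For $s=b$, this says that every through container is loaded within its window. For $s<b$, it is Hall's condition for lane $f$. □

## 3 Hard networks and the classification

Let $\Omega_1,\Omega_2,\Omega_3$ be disjoint sets of *elements*, and let $\mathcal T\subseteq\Omega_1\times\Omega_2\times\Omega_3$ be a set of triples covering every element. For nonnegative integers $b_v$, put

$$P=\Big\{\xi\in\mathbb R_+^{\mathcal T}:\ \sum_{t\ni v}\xi_t=b_v\ \text{ for every element } v\Big\}.$$

Deciding whether $P$ has an integer point is NP-complete even when all $b_v=1$, since this is three-dimensional matching [13]. We assume that $P\neq\emptyset$, which can be tested in polynomial time. Let $M=\max\{1,\max_v b_v\}$.

A set of fractional routings *represents* $P$ if a linear function of $x$ maps the set onto $P$ and maps its integer routings onto the integer points of $P$. Our instances will have size and numerical data polynomial in $|\mathcal T|$ and $M$.

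Each construction uses at most four lanes, whose travel times may be prescribed arbitrarily. We describe it in periods: a route uses nondecreasing periods within the window of its container. To obtain actual times, number the lanes from 0 so that the paths of the containers use them in increasing order, and let $\Delta$ be the largest travel time. A service of period $t$ on lane $i$ departs at $(4t+i)\Delta$. A window $[r,q]$ becomes release time $4r\Delta$ and duedate $4(q+1)\Delta$. This preserves the routes.

**Proposition 2** *Suppose that $f$ follows $e$. There is an instance on these lanes, with zero service costs and unit truck costs, whose optimal fractional routings represent $P$. If another simple path with at most two lanes has the same ends as $(e,f)$, there is an instance whose all-sea fractional routings represent $P$.*

*Proof* We first express $P$ as a flow condition on *positions* $1,\dots,R-1$. Each element $v$ receives three consecutive *low* positions, starting at $\phi_v$. After all of these, each triple $t$ receives three consecutive *high* positions, starting at $\phi_t$.

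A *move* $(\alpha,\beta,\ell)$ consists of a low arc $\alpha\to\alpha+\ell$ and a high arc $\beta-\ell\to\beta$. The triple $t=(v_1,v_2,v_3)$ has the moves

$$(\phi_{v_1},\phi_t+1,1),\qquad(\phi_{v_2},\phi_t+2,1),\qquad(\phi_{v_3},\phi_t+2,2).$$

Number all moves $(\alpha_j,\beta_j,\ell_j)$, $j=1,\dots,m$, so that $\beta_j$ is nondecreasing. A vector $\theta\in[0,M]^m$ sends $\theta_j$ units on the high arc of move $j$ and $M-\theta_j$ on its low arc. We call $\theta$ *balanced* if the net outflow at each position $i$ equals $\sigma_i$, which is zero except for the following values:

- $M$ at $\phi_t$ and $-M$ at $\phi_t+2$, for each triple $t$;
- $b_v$ at $\phi_v$ and $-b_v$ at $\phi_v+1$, for $v\in\Omega_1\cup\Omega_2$;
- $M|\{t:t\ni v\}|-b_v$ at $\phi_v$ and its negative at $\phi_v+2$, for $v\in\Omega_3$.

The equations at the high positions say that the moves of $t$ have values $M-\xi_t,\ M-\xi_t,\ \xi_t$ for some $\xi_t$. Those at the low positions then say that $\xi\in P$. Thus balanced vectors correspond to the points of $P$, and integrality is preserved.

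*Services.* Put $\alpha_0=1$ and $\beta_{m+1}=R-1$. Define *up sweeps* $U_j=[\alpha_j,\beta_{j+1}]$ for $0\le j\le m$ and *down sweeps* $D_j=[\alpha_j,\beta_j]$ for $1\le j\le m$. They occur in the order $U_0,D_1,U_1,\dots,D_m,U_m$. A sweep *visits* each of its positions with one service on $e$ and one on $f$.

An up sweep first runs its $e$-services, one per period, in increasing order of position. An empty period, its *midpoint*, comes next. It then runs its $f$-services in the same order. A down sweep takes its positions in decreasing order, one per period, and runs both services in that period.

For the analysis, give a service at position $i$ the *price* $i$ on $e$ and $R-i$ on $f$.

A low position belongs to $U_0$, and it belongs to $D_j$ exactly when it belongs to $U_j$. A high position belongs to $U_m$, and it belongs to $D_j$ exactly when it belongs to $U_{j-1}$. Hence the visits to any position $i$ alternate up, down, …, up.

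Let $W=(m+1)M$. On $e$, pair each up visit to $i$ with the next down visit to $i$. On $f$, pair each down visit with the next up visit. Every service on the same lane between two paired services has a higher price than they do. Give paired services capacity $2W$ each, and add $2W$ local containers whose window runs from one to the other. The first $f$-service at $i$ is unpaired and gets capacity $W$. The last $e$-service at $i$ is unpaired and gets capacity $W+\sigma_i$.

*Through containers.* There are three kinds.

1. Each up visit has $2W$ *carriers*, whose window runs from its $e$-service to its $f$-service. These two services form their unique cheapest route, of price $R$.
2. Each $D_j$ has $W|D_j|+M$ *shuttles*, whose window runs between the midpoints of $U_{j-1}$ and $U_j$. All their routes lie in $D_j$. The cheapest ones use a single visit and have price $R$.
3. Each move $j$ has $M$ *movers*. Their window runs from the $e$-service at $\beta_j-\ell_j$ in $U_{j-1}$ to the $f$-service at $\alpha_j+\ell_j$ in $U_j$.

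A mover that takes $e$ in $U_{j-1}$ uses an $e$-position at least $\beta_j-\ell_j$ and an $f$-position at most $\beta_j$. Any other route either stays in $D_j$, at price at least $R$, or uses an $e$-position at least $\alpha_j$ and an $f$-position at most $\alpha_j+\ell_j$. So the cheapest routes have price $R-\ell_j$, and their two positions form one of the arcs of move $j$.

*A lower bound.* Let $\pi_a$ be the price of service $a$, and let $\lambda_k\le R$ be the price of a cheapest route for $k$. Every fractional routing satisfies

$$R\sum_k y^k+\sum_a\pi_au_a\ \ge\ \sum_k\lambda_k.\tag{3}$$

Equality holds exactly when all services are full, only cheapest routes are used, and only carriers and shuttles are trucked.

Suppose that equality holds. Each pair of services then carries $2W$ through containers. At position $i$, the two lanes have equally many pairs. Hence the through load at $i$ on $e$, minus that on $f$, is $\sigma_i$. Carriers and shuttles cancel in this difference. Therefore the amounts $\theta_j$ of movers on the high arcs form a balanced vector.

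*Attaining the bound.* Let $\theta$ be balanced. Send $\theta_j$ movers along their high arc in $U_{j-1}$ and the others along their low arc in $U_j$.

At a visit to $i$, let $s$ be the net outflow at $i$ caused by movers in earlier sweeps, so that $|s|\le mM$. At a down visit, ship $W-s$ shuttles. At an up visit, ship enough carriers to make the through load on $f$ equal to $W+s$. This takes between 0 and $2W$ carriers. The through load on $e$ is then $W+s'$, where $s'$ includes the movers of the current sweep. Thus every pair has through load $2W$, and the unpaired services are full. The local containers fill the remaining places.

An arc used before a sweep has both ends or neither end in that sweep. For low arcs, this holds because sweeps start at positions $\phi_v$. For high arcs, it follows from the ordering of the moves. Hence the values $s$ sum to zero over each sweep.

It follows that exactly $M$ shuttles of $D_j$ remain. In $U_j$, there remain $W|U_j|+(M-\theta_j)+\theta_{j+1}$ carriers, where $\theta_0=M$ and $\theta_{m+1}=0$. We truck all of these. The routing satisfies (3) with equality, can be chosen integer if $\theta$ is integer, and has cost

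$$\gamma=W\sum_{j=0}^m|U_j|+2mM.$$

As $P\ne\emptyset$, the optimal fractional routings are exactly those with equality in (3). This proves the first claim.

For the second claim, put a service on each lane of the other path at the midpoint of each $U_j$. Its capacity is $W|U_j|+M$ for $j\in\{0,m\}$ and $W|U_j|+2M$ otherwise. This path can carry at most $\gamma$ containers. Replacing its use by trucks therefore turns any all-sea fractional routing into an optimal fractional routing of the first instance.

Conversely, in the routing constructed above, send the trucked carriers on the new path at their own midpoint. Of the $M$ trucked shuttles of $D_j$, send $\theta_j$ at the midpoint of $U_j$ and the rest at that of $U_{j-1}$. This fills the new services exactly. □

For a lane linked with two others, we use a different construction. A *chain* is a sequence of intervals whose left ends and right ends are both nondecreasing. We write $x(I)=\sum_{t\in I}x_t$.

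**Proposition 3** *Let $e$ and $f$ be linked. Suppose that $e$ has capacity $u_t$ in periods $t=1,\dots,T$ and unlimited capacity in periods $0$ and $T+1$. Let $I_1,\dots,I_m$ be a chain covering $[1,T]$, with nonnegative integer demands $w_1,\dots,w_m$. We can add services on $f$, through containers, and containers local to $f$, such that the possible through loads on $e$ in periods $1,\dots,T$ of all-sea fractional routings are exactly the solutions of*

$$0\le x\le u,\qquad x(I_j)\ge w_j\quad(j=1,\dots,m).\tag{4}$$

*Integer solutions of (4) are attained by integer routings.*

*Proof* By reversing time and all lanes if necessary, we may assume that $f$ follows $e$. Write $I_j=[a_j,s_j]$. Put $W=\sum_tu_t+\max_jw_j$, $q_j=T+1+m-j$ and $w_{m+1}=0$.

Batch $j$ has $W$ through containers with window $[a_j,q_j]$. For $j\ge2$, it also has $W$ local containers with window $[s_j,q_{j-1}]$. For each $j$, lane $f$ has an *early* service of capacity $W$ in period $s_j$ and a *late* service of capacity $W-w_j+w_{j+1}$ in period $q_j$.

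Fix $j$. Consider the through containers of batches $j,\dots,m$ and the local containers released after $s_j$. All are due by $q_j$, and their number exceeds the capacity of $f$ in $(s_j,q_j]$ by $w_j$. So at least $w_j$ of these through containers use $f$ by period $s_j$, and hence use $e$ within $I_j$. This proves (4).

Now let $x$ satisfy (4). Let $g(t)$ and $h(t)$ be the first and last indices of intervals containing $t$. In period $t$, load $x_t$ through containers of batch $h(t)$, and continue them on early service $g(t)$. For $j\ge2$, fill the rest of early service $j$ with local containers of batch $j$. All other through containers take $e$ in period $T+1$.

The number of containers that still need $f$ and are due by $q_j$ is

$$(m-j+1)W-\sum_{t:h(t)\ge j}x_t+\sum_{t:g(t)>j}x_t=(m-j+1)W-x(I_j).$$

This is at most the capacity of $f$ in $[T+1,q_j]$. The late services can therefore take the remaining containers in order of duedate. □

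**Proposition 4** *If a lane $e$ is linked with two other lanes, there is an instance on these three lanes whose all-sea fractional routings represent $P$.*

*Proof* The three lanes form an oriented tree or a directed triangle, so simple paths on them are unique.

Number the incidences $(v,t)$ with $v\in t$ by $p=1,\dots,h$, keeping those of each element consecutive. If $p$ is the last incidence of an element, let $C_p$ be the sum of $b_v$ over that element and all earlier ones. The points of $P$ correspond, through $z_{(v,t)}=\xi_t$, to the vectors $z\in[0,M]^h$ such that

(a) $z_1+\dots+z_p=C_p$ whenever $C_p$ is defined;

(b) $z_p\le z_{p'}$ for every ordered pair of distinct incidences of the same triple.

List the pairs in (b) as $(p_i,p_i')$, $i=1,\dots,m$. Put $\sigma_i=p_i-p_i'$ and $\sigma_0=\sigma_{m+1}=0$.

The timetable of $e$ has consecutive *rows* $0,\dots,m+1$. Each row has $3h$ periods, labeled $1-h,\dots,2h$. In the first and last rows, the capacity is $M$ in periods $1,\dots,h$ and zero elsewhere. In any other row $i$, it is $M$ in period $p_i$ and $2M$ elsewhere. To each row add local containers, with the row as their window, that leave exactly $hM$ places free. Add a service large enough for all containers before the first row and after the last.

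Apply Proposition 3 to each of the two lanes linked with $e$, and call the through loads $x$ and $x'$. For $x$, use the following intervals:

- from the start of row 0 to its period $p$, with demand $C_p$, whenever this is defined;
- each row, with demand $C_h$;
- from period $p+1$ of row $i$ to period $p$ of row $i+1$, with demand $C_h$, for $0\le p\le h$ and $0\le i\le m$.

For $x'$, replace each demand $C_p$ by $Mp-C_p$. Also let the intervals of the third kind run from period $p+\sigma_i+1$ of row $i$ to period $p+\sigma_{i+1}$ of row $i+1$. Both families can be ordered as chains.

Consider an all-sea fractional routing. The two demands of a row sum to $hM$, so both are met exactly. Let $X_i(p)$ be the $x$-load in row $i$ up to period $p$, and let $X_i'(p)$ be the $x'$-load up to period $p+\sigma_i$. The intervals of the third kind give

$$X_i(p)\le X_{i+1}(p),\qquad X'_i(p)\le X'_{i+1}(p)\qquad(0\le p\le h).$$

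The first and last rows are full, so $X_i(p)+X'_i(p)=Mp$ in both. All these inequalities are therefore equalities.

Hence there is one vector $z\in[0,M]^h$ such that every row $i$ has $x$-load $z_p$ in period $p$ and $x'$-load $M-z_p$ in period $p+\sigma_i$. The intervals of the first kind give (a). The capacity of period $p_i$ in row $i$ gives $z_{p_i}+M-z_{p_i'}\le M$, which is (b).

Conversely, if $z$ satisfies (a) and (b), these loads, with zero elsewhere, meet all demands and capacities and leave room for the containers local to $e$. Proposition 3 completes the routing and preserves integrality. □

We can now classify all networks.

**Theorem 1** *Fix a port network $\mathcal H$ and one travel time for each lane.*

*(i) If no two lanes are linked, IMR-C is polynomial. Otherwise it is strongly NP-hard, even with zero service costs and unit truck costs.*

*(ii) If $\mathcal H$ is thin, the linear programming relaxation decides whether an all-sea routing exists. Otherwise this question is strongly NP-complete.*

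*Proof* The positive statements follow from Proposition 1, and the hardness in (i) follows from Proposition 2.

Suppose that $\mathcal H$ is not thin. If some lane is linked with two others, apply Proposition 4. Otherwise all simple paths have at most two lanes, and two of them have the same ends. At least one of these has two lanes, so the second part of Proposition 2 applies. Membership in NP is clear. □

The hardness results extend to packet scheduling with one departure per link and time step. Enlarge $\Delta$ and spread each service over consecutive unit departures. Occupy each unwanted departure with a one-link packet that has no other option. Some optimal schedule accepts all these packets, since accepting one displaces at most one other packet. Thus throughput maximization is strongly NP-hard on a line with three nodes, and meeting all deadlines is strongly NP-complete on a line with four.

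The construction also limits exact formulations, without any complexity assumption.

**Corollary 1** *On a line with three seaports, the convex hull of the routings $(x,y)$ has no linear extended formulation of polynomial size.*

*Proof* Take the complete graph on an even number $h$ of vertices. Let $\Omega_1$ consist of its vertices and an element $*$. For each edge $uv$, add new elements $g,g'\in\Omega_2$ and $w,w'\in\Omega_3$, and the triples

$$(u,g,w),\quad(v,g',w'),\quad(*,g,w'),\quad(*,g',w).$$

Put $b_*=h(h-2)$, and $b=1$ elsewhere. The first two triples of an edge have equal values throughout $P$, so the integer points of $P$ correspond to the perfect matchings.

By Proposition 2, an instance of size polynomial in $h$ has a face of its routing polytope that projects onto the perfect matching polytope. Every linear extended formulation of the latter needs $2^{\Omega(h)}$ inequalities [17]. □

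De Loera and Onn [9] show that every rational polytope in standard form is a coordinate projection of some $P$, bijectively on points and on integer points. Propositions 2 and 4 therefore represent all such polytopes.

## 4 Cost rounding and variable fixing

From now on, the network is arbitrary and the services have at most $\mu$ distinct travel times. We assume that $1/\varepsilon\ge2$ is an integer. Fix an optimal routing, and let $C^*$ be the sum of $c_k$ over the containers that it ships by sea.

We reduce IMR-C to the following *slot problem*. There are at most $\lambda$ *lines*. Each has a lane, a travel time, and a list of departures of capacity one, called *slots*. All departure and arrival times are distinct. An *itinerary* is a sequence of lines along a simple path. Each container has a release time, a duedate, and some allowed itineraries, each with an integer profit in $[1,\Lambda]$. A *packing* gives slot-disjoint routes on allowed itineraries to some of the containers. We write opt for the maximum profit of a packing.

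**Proposition 5** *A routing of cost at most $\mathrm{OPT}+5\varepsilon C^*$ can be obtained from $(1-\varepsilon)$-approximate solutions of at most $|K|/\varepsilon$ slot problems of polynomial size, in which $\lambda$ and $\Lambda$ depend only on $n$, $\mu$ and $\varepsilon$.*

*Proof* Replace service $a$ by $\min\{u_a,|K|\}$ slots. Add distinct numbers in $(0,1/4)$ to the departure times of the slots, and subtract $1/2$ from all travel times. Since the original times are integers, this preserves feasibility and makes all departure and arrival times distinct.

The *saving* of a route is the truck cost minus the route cost. Truck the containers with $c_k=0$. Put $\beta=2n/\varepsilon^2$ and give every other container the level $\lfloor\log_\beta c_k\rfloor$. We try each residue modulo $1/\varepsilon$ and truck the containers whose levels have that residue. For some residue, this loses at most $\varepsilon C^*$.

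The removed levels divide the other containers into groups. Truck costs within a group differ by a factor of at most $\beta^{1/\varepsilon}$. Costs in different groups differ by a factor of more than $\beta$.

We treat each group separately, with all slots available. Let $\omega$ be $\varepsilon/n$ times its least truck cost. Discard services that cost more than every truck of the group. Round truck costs down and service costs up to multiples of $\omega$. Slots with the same lane, travel time and rounded cost form a line. Allow an itinerary for $k$ if its rounded saving is at least $\varepsilon c_k$, and measure that saving in units of $\omega$. This is a slot problem of the stated kind. Rounding lowers a saving by at most $n\omega\le\varepsilon c_k$, so rounding and disallowing itineraries lose at most $2\varepsilon C^*$ in total.

Compute a packing for each group. Discard every route that shares a slot with a route computed for a more expensive group. The route of $k$ meets fewer than $n$ routes in each cheaper group. Their savings total at most $2nc_k/\beta=\varepsilon^2c_k$, which is at most $\varepsilon$ times the saving of $k$.

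If $S^*\le C^*$ is the optimal total saving, we retain at least $(1-\varepsilon)^2(S^*-3\varepsilon C^*)\ge S^*-5\varepsilon C^*$. □

Next we discard slots until their number is proportional to the optimum.

**Proposition 6** *In a slot problem, we can select at most $C\cdot\mathrm{opt}$ slots that support a packing of profit at least $(1-\varepsilon)\mathrm{opt}$. Here $C$ depends only on $n,\lambda,\Lambda,\varepsilon$, and the selection takes polynomial time when these are fixed.*

*Proof* Process the containers in any order, giving each a route on free slots if one exists. An itinerary is tested by taking the earliest usable free slot on each line. This greedy packing has at most opt routes.

Let $Z_0$ be the multiset of arrival times of its slots and release times of its containers. Put $\eta=\varepsilon/(2n^2\Lambda)$. For $j=1,\dots,n$, define $S_j$ and $Z_j$ as follows. On every line, each member of $Z_{j-1}$ puts a token on the first slot, if any, that departs at or after it. A slot belongs to $S_j$ if it ends an interval $I$ of consecutive slots of its line that holds at least $\eta|I|$ tokens. Let $Z_j$ consist of the arrival times of $S_j$.

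Scanning a line backwards, we can cover its members of $S_j$ by disjoint intervals of this kind. Hence $|S_j|\le\lambda|Z_{j-1}|/\eta$. Define $S_{-1},\dots,S_{-n}$ in the same way with time reversed, starting from the departure times of the greedy slots. Select these $2n$ sets and the greedy slots. Their number is at most $C\cdot\mathrm{opt}$.

Consider an optimal packing. If a route uses a greedy slot, choose one as its *anchor*. Otherwise its container was served by the greedy packing, and its release time is the anchor. Give the slots after the anchor depths $1,2,\dots$, and those before it depths $-1,-2,\dots$.

As long as feasibility allows, replace a slot of positive depth by an earlier free slot on its line, or one of negative depth by a later free slot. This process terminates. The *ready time* of a slot is the preceding arrival on its route, or the release time for a first slot. For a slot of positive depth, all slots of its line from its ready time up to itself are now in use.

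Call a slot of depth $j>0$ a *failure* if it is not in $S_j$, while the slots of depths $1,\dots,j-1$ on its route are in $S_1,\dots,S_{j-1}$, respectively. The failures of depth $j$ have distinct members of $Z_{j-1}$ as their ready times. The token of a failure lies at or before it, in the same maximal run of used slots.

In any such run, take the last failure of depth $j$ and the interval $I$ from the start of the run to that failure. Since the failure is not in $S_j$, the interval holds fewer than $\eta|I|$ tokens. So at most an $\eta$ fraction of the run consists of failures of depth $j$.

At most $n\cdot\mathrm{opt}$ slots are used. Treating negative depths symmetrically, we find at most $2n^2\eta\cdot\mathrm{opt}$ failures in all. Deleting their routes loses at most $\varepsilon\cdot\mathrm{opt}$ and leaves only selected slots in use. □

## 5 A decomposition of the timetable

Cutting the horizon into intervals is not enough, because most ships may be at sea across the cuts. The next result instead groups times that may be far apart. It rests on the fact that the number of sums of $j$ travel times grows only polynomially in $j$. The use of entropy recalls the proof that interval exchange maps have entropy zero.

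**Proposition 7** *For every positive integer $d$ and every $\delta>0$, there is a number $B$ with the following property. Let $E$ be a set of $m$ rational numbers and let $\tau_1,\dots,\tau_d$ be rational. Call two members of $E$ neighbors if they are consecutive in $E$ or differ by some $\tau_i$. Then $E$ can be partitioned into blocks of size at most $B$ so that at most $\delta m$ pairs of neighbors are split. The time required is a function of $d$ and $\delta$ times a fixed polynomial.*

*Proof* Put $\eta=\delta/(6d+1)$. Choose positive integers $\rho$, $J$ and $L$, in this order, such that

$$(1+\eta)^\rho\ge(2\rho+1)^d,\qquad \ln\big(2(2J\rho+1)^d\big)\le\eta J,\qquad \eta L\ge(2J\rho+1)^d.$$

Let $B=L(2\rho+1)^d$. If $m<L$, one block suffices, so assume that $m\ge L$.

Let $E_0$ contain every $L$th member of $E$, and put

$$V_j=\Big\{\sum_{i=1}^d z_i\tau_i:\ z_i\in\mathbb Z,\ |z_i|\le j\Big\}.$$

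For real numbers $x\le x'$, write $x\sim_jx'$ if $(x,x']$ contains no point of $E_0+V_j$. This defines an equivalence relation. Its classes within $E$ are the *$j$-cells*. They have at most $L$ members and become finer as $j$ grows. Their number is at most $1+(2j+1)^dm/L$. Since $V_j-V_\rho\subseteq V_{j+\rho}$, we have

$$x\sim_{j+\rho}x',\ \ v\in V_\rho\quad\Longrightarrow\quad x+v\sim_jx'+v.\tag{5}$$

Let $s_j(x)$ be the size of the $j$-cell of $x\in E$, and put $\Phi_j=\frac1m\sum_{x\in E}\ln s_j(x)$. Then $\Phi_0\le\ln L$. Convexity of $s\ln s$ and the bound on the number of cells give

$$\Phi_{J\rho}\ge\ln L-\ln\big(2(2J\rho+1)^d\big).$$

So $\Phi_j-\Phi_{j+\rho}\le\eta$ for some $j\in\{0,\rho,\dots,(J-1)\rho\}$.

Call $x$ *good* if $s_{j+\rho}(x)>s_j(x)/2$. For this $j$, at most $\eta m/\ln2\le2\eta m$ members are not good. The algorithm fixes any $j$ in the list with at most $2\eta m$ such members. All good members of a $j$-cell lie in a single $(j+\rho)$-cell.

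Form a graph on the $j$-cells, joining two cells if they contain good members that differ by some $\tau_i$. We claim that every ball of radius $\rho$ has at most $(2\rho+1)^d$ cells.

A cell without good members is isolated. For any other cell, fix a good member $x_0$ and consider a walk of length $h\le\rho$ from it. Suppose that step $i$ goes from a good $x_i$ to a good $x_i+v_i$, where $v_i\in\{\pm\tau_1,\dots,\pm\tau_d\}$. Then $x_0\sim_{j+\rho}x_1$ and $x_i+v_i\sim_{j+\rho}x_{i+1}$. By (5),

$$x_0+v_1+\dots+v_h\ \sim_j\ x_1+v_1+\dots+v_h\ \sim_j\ x_2+v_2+\dots+v_h\ \sim_j\ \cdots\ \sim_j\ x_h+v_h.$$

The last cell is thus determined by $v_1+\dots+v_h\in V_\rho$, which proves the claim.

Weight each cell by its size. Repeatedly take a heaviest remaining cell and grow balls around it in the remaining graph. By the claim and the choice of $\rho$, there is a radius $h<\rho$ for which the next ball is heavier by a factor of at most $1+\eta$. Make the ball of radius $h$ a block and remove it. Its size is at most $B$.

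Each member of $E$ belongs to at most $2d$ pairs that differ by some $\tau_i$. The removals therefore split at most $2d\eta m$ such pairs with two good ends. At most $4d\eta m$ such pairs have an end that is not good. Finally, consecutive members are split only at boundaries between $j$-cells, and there are at most $\eta m$ of these. The total is at most $\delta m$. □

## 6 An extended formulation and the approximation scheme

Consider a slot problem. Its departure and arrival times are its *events*. Let $m$ be their number, and rank them chronologically. Discard the containers without a route. Move each release time forward and each duedate backward to the nearest event. This changes no route.

The *waits* of a route run from the release time to the first departure, from each arrival to the next departure, and from the last arrival to the duedate. The *length* of a wait is the difference of the ranks of its ends. We charge the last wait of a route to its last arrival and every other wait to the departure that ends it. In a packing, each event is charged at most once.

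Let $1/\delta$ and the *scale* $s$ be positive integers. Apply Proposition 7 to the events and the travel times of the lines, with accuracy $\delta/s$. This gives blocks of size at most $B$. Put

$$S=(\lambda s+1)^n,\qquad Z=SB/\delta,\qquad G=SZ/\delta,\qquad s^+=3G.$$

We try the scales $s_1=1,\ s_2=s_1^+,\ \dots,\ s_{1/\delta}$. They depend only on $n$, $\lambda$ and $\delta$. If $m<s_{1/\delta}^+$, we solve the problem exactly by enumerating the families of disjoint slot sequences and assigning containers by maximum weight matching. We may therefore assume that $m\ge s^+$ at every scale.

A *fragment* is a time feasible sequence of slots along an itinerary whose events lie in one block and whose internal waits have length at most $s$. Its *shape* records the itinerary and, at each transfer, the number $j\le s$ such that the next slot is the $j$th on its line after the arrival. There are at most $S$ shapes. Among fragments of one shape, a later start never gives an earlier end, because each line has a constant travel time.

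Divide the events into *zones* of $Z$ consecutive events, with the last zone possibly shorter. A *class* consists of the fragments with a given shape, starting zone and ending zone. By the monotonicity just noted, the number $\Gamma$ of nonempty classes satisfies

$$\Gamma\le2S\lceil m/Z\rceil\le4\delta m/B.\tag{6}$$

A *plan* for container $k$ is a sequence of classes whose itineraries concatenate to an allowed itinerary. The first class must start in a later zone than $r_k$. Each further class must start in a later zone than its predecessor ends, and the last must end in an earlier zone than $q_k$. Consequently, any choice of one fragment from each class gives a route for $k$.

A *configuration* of a block is a set of slot-disjoint fragments in that block. Some are assigned as complete routes to distinct containers whose release times and duedates lie in the block. The others are *free*. Among containers with the same release time, duedate, allowed itineraries and profits, only the first $B$ may be assigned in this way. The number of configurations of a block is then bounded in terms of $n,\lambda,\Lambda,\delta$.

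Variable $y_\gamma$ selects configuration $\gamma$. Its complete routes have profit $p_\gamma$, and it has $h_{c\gamma}$ free fragments of class $c$. For a container $k$ released in the block of $\gamma$ and not assigned by $\gamma$, variable $z_{k\pi\gamma}$ selects plan $\pi$, of profit $p_{k\pi}$. The formulation is

$$\max\ \sum_\gamma p_\gamma y_\gamma+\sum_{k,\pi,\gamma}p_{k\pi}z_{k\pi\gamma}\tag{7}$$

$$\text{s.t.}\quad\sum_{\gamma\text{ of block }b}y_\gamma=1\qquad\forall b\tag{8}$$

$$\sum_\pi z_{k\pi\gamma}\le y_\gamma\qquad\forall k,\gamma\tag{9}$$

$$\sum_{k,\gamma}\ \sum_{\pi\ni c}z_{k\pi\gamma}\le\sum_\gamma h_{c\gamma}y_\gamma\qquad\forall c\tag{10}$$

$$y,z\ge0.\tag{11}$$

Only the $\Gamma$ constraints (10) connect different blocks.

**Proposition 8** *At one of the scales, the value of (7)–(11) is at least $\mathrm{opt}-8\Lambda\delta m$.*

*Proof* An optimal packing has at most $m$ waits. At some scale $s$, at most $\delta m$ of them have length in $(s,s^+]$. Delete their routes. Call a remaining wait *short* if its length is at most $s$, and *long* otherwise.

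Delete the routes in which a slot or a short wait has its ends in different blocks. At most $\delta m$ slots are split. A split short wait spans a split pair of consecutive events. By the charging rule, each such pair is spanned by at most $2s$ short waits. So at most $2\delta m$ short waits are split.

A remaining route without long waits is one fragment, in the same block as its release time and duedate. It can be placed in a configuration. Cut every other route into fragments at its long waits.

In these other routes, call the first fragment *early* if the wait before it is short. Call the last fragment *late* if the wait after it is short. No fragment is both.

For each shape, list the early fragments $F_1,F_2,\dots$ in order of their starts. Replace $F_i$ in its route by $F_{i+Z}$. Delete the route instead if $F_{i+Z}$ does not exist or ends more than $G$ ranks after $F_i$. The differences between the ending ranks of $F_{i+Z}$ and $F_i$ are nonnegative and sum to at most $Zm$. Over all shapes, we therefore delete at most

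$$S(Z+Zm/G)=\delta G+\delta m\le2\delta m$$

routes. Shift the late fragments backwards in the same way, deleting at most $2\delta m$ more.

The routes remain slot-disjoint and keep their itineraries. A short first wait grows by at least $Z$, since the $F_i$ have distinct starts. The same holds for a short last wait. A long wait shrinks by at most $2G$, so its length remains above $G\ge Z$. Thus every wait outside the fragments ends in a later zone than it starts, and the classes of each such route form a plan.

A block contains at most $B$ complete routes. After permuting identical containers, we therefore have an integer solution of (8)–(11). At most $8\delta m$ routes were deleted. □

**Proposition 9** *At any scale, solving two linear programs yields a packing whose profit is at least the value of (7)–(11) minus $12\Lambda\delta m$.*

*Proof* Constraints (8), (9) and (11) define a product of polytopes, one for each block. Each factor is integral. Indeed, any of its points is a convex combination, with weights $y_\gamma$, of points that select one configuration. Once a configuration is selected, the plan variables range over a product of simplices.

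An optimal vertex of (7)–(11) lies in a face of this product of dimension at most $\Gamma$. A face of a product is a product of faces. Hence the solution is integer in all but at most $\Gamma$ blocks.

Give the exceptional blocks the empty configuration. This loses at most $\Lambda B\Gamma$ in profit from complete routes. It also lowers the right sides of (10) by at most $B\Gamma$ in total. Put $z_{k\pi}=\sum_\gamma z_{k\pi\gamma}$, using the original values. Lowering these variables by at most $B\Gamma$ in total restores (10).

Now fix the configurations. For the containers that they do not assign, maximize the profit of the plans subject to (10), $z\ge0$ and $\sum_\pi z_{k\pi}\le1$. The vector just obtained is feasible. By the same face argument, an optimal vertex has at most $\Gamma$ fractional containers. Discard them.

Constraints (10) let us give the remaining plans distinct free fragments of the required classes. The result is a packing. By (6), the total loss is at most $\Lambda(2B+1)\Gamma\le12\Lambda\delta m$. □

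**Theorem 2** *There is a deterministic algorithm that, given $\varepsilon>0$ and an instance $I$ of IMR-C with $n$ seaports and at most $\mu$ distinct travel times, finds a routing of cost at most*

$$\mathrm{OPT}+\varepsilon C^*$$

*in time $f(n,\mu,\varepsilon)\,|I|^{O(n)}$. Here $C^*$ is the total truck cost of the containers shipped by sea in any fixed optimal routing.*

*Proof* By Proposition 5, it suffices to approximate a slot problem. Proposition 6 loses at most $\varepsilon\cdot\mathrm{opt}$ and leaves $m\le2C\cdot\mathrm{opt}$ events. Choose $\delta\le\varepsilon/(40C\Lambda)$ and keep the best packing over all scales. By Propositions 8 and 9, the further loss is at most $20\Lambda\delta m\le\varepsilon\cdot\mathrm{opt}$.

A container has at most $(\Gamma+1)^n$ plans. The numbers of scales and of configurations per block depend only on $n,\mu,\varepsilon$. This gives the running time. Rescaling $\varepsilon$ completes the proof. □

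**Corollary 2** *For fixed $n$ and $\mu$, the following cases of IMR-C have efficient polynomial time approximation schemes:*

*(i) maximizing the total weight of the containers shipped by sea, for arbitrary nonnegative weights;*

*(ii) minimizing the total cost, when the truck cost of each container is at most a fixed constant $\kappa$ times the cost of each of its routes.*

*Proof* For (i), use zero service costs and take the weights as truck costs. Then $C^*$ is the optimal weight. For (ii), we have $C^*\le\kappa\,\mathrm{OPT}$. □

Unless P = NP, Theorem 1 rules out a fully polynomial scheme in (i), already on three seaports. It also shows that (ii) needs some restriction on the costs, since deciding whether $\mathrm{OPT}=0$ is NP-complete on every network that is not thin.

## 7 Conclusion

We studied unit containers with given end seaports and free stocking. With one travel time per lane, a single possible transshipment makes cost minimization strongly NP-hard. Nevertheless, every fixed network of this kind admits a polynomial size linear program from which an almost maximum weight of containers can be shipped. The function $f$ in Theorem 2 is extremely large, so the algorithm is not proposed for computation.

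We do not know whether the scheme extends to stocking costs or to several container sizes. Another question is whether the bound on the number of travel times can be replaced by the absence of overtaking. This would need a different argument. Monotone expanders exist [5], so Proposition 7 fails for general order preserving maps. A classification in which the permitted origin–destination pairs are also prescribed, as is customary for static multiflows [4], remains open.
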